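# Tight Sample Complexity of Efficiently Learning One-hidden-layer Convolutional Neural Networks with Symmetric Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parameter recovery for a one-hidden-layer convolutional neural network (CNN) with $k$ non-overlapping patches of size $r$, when the input law is unknown, symmetric, isotropic and sub-Gaussian. Cao and Gu (2019) obtained a tight statistical rate for Gaussian inputs and remarked that, for ReLU, tight sample complexity extends to symmetric inputs. We show that $\tilde O(k+r)$ samples do suffice statistically, but that under the learning with errors (LWE) assumption every polynomial-time algorithm needs $(kr+k^{3/2}r^{1/2})^{1-o(1)}$ samples, even to correlate with the filter. We give a polynomial-time algorithm that matches this bound. It applies to every monotone, non-constant Lipschitz activation whose odd part is linear. For all other activations, including sigmoid and tanh, we show that the filter is not identifiable.

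## 1 Introduction

Convolutional networks use few parameters to process high-dimensional inputs. A basic question is whether an efficient algorithm can turn this small parameter count into a small sample size. The simplest test case is a teacher network with one filter of size $r$, applied to $k$ disjoint patches. It has $k+r$ parameters and input dimension $d=kr$.

Two lines of research address this model. Cao and Gu (2019) prove a statistical error of order $\sqrt{(k+r)/n}$ for Gaussian inputs and monotone Lipschitz activations. Goel et al. (2018) and Du and Goel (2018) allow symmetric inputs, but need a (leaky) ReLU activation and have larger sample bounds. Cao and Gu remark that for ReLU their analysis extends to generic symmetric inputs with tight sample complexity. They also report encouraging experiments for tanh on symmetric inputs.

In this paper, we determine how far the two lines can be combined. The answer is governed by
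$$n^\star:=kr+k^{3/2}r^{1/2}.$$
Our contributions are the following.

- We prove under LWE that polynomial-time learning of a ReLU CNN needs $(n^\star)^{1-o(1)}$ samples, although $\tilde O(k+r)$ suffice without a time limit. Efficient learners thus need essentially as many samples as the input dimension, and polynomially more when $k$ is polynomially larger than $r$.
- We give a polynomial-time algorithm that converges linearly to the statistical error $\tilde O(\sqrt{(k+r)/n})$ once $n\ge\tilde\Omega(n^\star)$. Both terms of the lower bound are therefore tight.
- We show that a monotone, non-constant Lipschitz activation permits recovery on all symmetric isotropic sub-Gaussian inputs exactly when its odd part is linear.

Table 1 compares these results with earlier work.

| | Inputs | Activation | Second layer | Samples for error $\varepsilon$ |
|---|---|---|---|---|
| Goel et al. (2018) | symmetric | (leaky) ReLU | fixed | $\tilde O(k^2r\varepsilon^{-2})$ |
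| Du and Goel (2018) | symmetric | (leaky) ReLU | learned | $\mathrm{poly}(k,r,\varepsilon^{-1})$ |
| Cao and Gu (2019) | Gaussian | monotone | learned | $\tilde O((k+r)\varepsilon^{-2})$ |
| **Theorem 4.1**, any efficient learner | symmetric | ReLU | learned | at least $(n^\star)^{1-o(1)}$ |
| **Theorem 4.3**, efficient | symmetric | linear odd part | learned | $\tilde O(n^\star+(k+r)\varepsilon^{-2})$ |
| **Theorem 4.5**, inefficient | symmetric | linear odd part | learned | $\tilde O((k+r)\varepsilon^{-2})$ |

*Table 1. The first three bounds are as tabulated by Cao and Gu (2019), for Gaussian inputs. Our bounds are worst-case over the class in Assumption 3.1.*

**Notation.** We write $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product, $\|\cdot\|_2$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Let $\varphi_\varsigma$ be the density of $\mathcal N(0,\varsigma^2)$, and let $\mathcal D(P,\varsigma)$ be the law on $\mathbb Z$ with mass proportional to $\varphi_\varsigma(\cdot-P)$. For a sign vector $s$, put $\chi_I(s)=\prod_{i\in I}s_i$. We write $a\vee b$ for the maximum, $a\wedge b$ for the minimum and TV for total variation distance. Positive constants $C,c$ may change from line to line, and $\tilde O,\tilde\Omega$ hide logarithmic factors.

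## 2 Related Work

The closest results are those in Table 1. Our algorithm builds on the observation of Goel et al. (2018) that the even part of ReLU is uncorrelated with a symmetric input. Du et al. (2018) give statistical bounds for linear CNNs. More recently, Yang et al. (2026) estimate filters by Stein's method when the score of the input law is known or can be estimated. Mori and Weber (2026) study how correlations between patches reduce the benefit of weight sharing. These works do not bound the sample size needed by all efficient learners.

For unrestricted inputs, non-overlapping CNNs are hard to learn (Brutzkus and Globerson, 2017; Daniely and Vardi, 2020). Lattice assumptions give superpolynomial hardness for periodic neurons and fully connected networks (Song et al., 2021; Li et al., 2024). Our problem is solvable in polynomial time, so it is a question of computational sample complexity (Decatur et al., 1999; Berthet and Rigollet, 2013). Such gaps have been studied for Gaussian index models by Damian et al. (2024) and Defilippis et al. (2026). The scale $r+\sqrt{kr}$ that underlies $n^\star$ is the known threshold for estimating one singular vector of a noisy rectangular matrix (Cai and Zhang, 2018).

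Our reduction borrows several cryptographic ideas. Gaussians conditioned on periodic slabs come from continuous LWE (Bruna et al., 2021; Gupte et al., 2022). Encrypting affine functions of the key is due to Applebaum et al. (2009). Hiding summands by shuffling goes back to Ishai et al. (2006), and convolution of discrete Gaussians is a standard tool (Peikert, 2010).

## 3 The Network and the Input Distribution

Arrange the patches $x_1,\dots,x_k\in\mathbb R^r$ as the rows of $X\in\mathbb R^{k\times r}$, and let
$$f_{w,v}(X)=\sum_{j=1}^k v_j\,\sigma(\langle w,x_j\rangle).$$
We observe independent examples $(X_i,y_i)$ with $y_i=f_{w^*,v^*}(X_i)+\epsilon_i$. The noise $\epsilon_i\sim\mathcal N(0,\nu^2)$ is independent of $X_i$, and $\|w^*\|_2=\|v^*\|_2=1$. The matrix $M^*=v^*w^{*\top}$ determines the parameters up to a common sign.

**Assumption 3.1.** The law of $X$ belongs to the class $\mathcal P_\tau$ of laws such that $X$ and $-X$ are equal in distribution and, for every matrix $B$,
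$$\mathbb E\langle B,X\rangle^2=\|B\|_F^2,\qquad \mathbb E e^{\langle B,X\rangle}\le e^{\tau^2\|B\|_F^2/2}.$$
The learner knows $\sigma,\tau,\nu$, but not the law.

**Assumption 3.2.** The activation is 1-Lipschitz, and $\sigma(z)=\xi z+\sigma_e(z)$ with $\xi>0$ and $\sigma_e$ even.

ReLU, leaky ReLU and softplus satisfy Assumption 3.2. So does every non-constant increasing 1-Lipschitz function whose odd part is linear.

**Assumption 3.3 (LWE).** For every constant $C$ there are a modulus $m^C\le q\le\mathrm{poly}(m)$ and a law on integers $e$ with $|e|\le q/m^C$ for which the following holds. Given samples $(\theta,\langle\theta,s\rangle+e\bmod q)$ with $\theta$ uniform on $\mathbb Z_q^m$, no randomized polynomial-time algorithm finds a uniformly random $s\in\{\pm1\}^m$ with probability at least $1/3$ for all large $m$.

**Remark 3.4.** Assumption 3.3 follows from standard LWE with polynomial modulus-to-noise ratio (Brakerski et al., 2013; Micciancio, 2018). It therefore follows from the quantum hardness of approximating worst-case lattice problems within polynomial factors (Regev, 2009). As is customary, we describe our reduction in real arithmetic. It uses only linear algebra and one-dimensional sampling, which can be done to polynomially many bits.

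## 4 Main Results

### 4.1 The Lower Bound

**Theorem 4.1.** Suppose Assumption 3.3 holds and $\sigma$ is ReLU. Fix $\nu,c_0>0$, $\epsilon_0\in(0,1)$ and a rational $\alpha>0$, and let $k=\lceil r^\alpha\rceil$. No polynomial-time algorithm using $n\le(n^\star)^{1-\epsilon_0}$ examples outputs a unit vector $\hat w$ with
$$\mathbb E\langle\hat w,w^*\rangle^2\ge c_0$$
for all large $r$, all teachers and all input laws in $\mathcal P_3$. For $n\le(kr)^{1-\epsilon_0}$, the same holds even if the algorithm is given $v^*$.

**Remark 4.2.** The theorem rules out an efficient $\tilde O((k+r)\varepsilon^{-2})$ guarantee on symmetric inputs. It does not affect the Gaussian theorem of Cao and Gu. For ReLU, the sample-size condition in that theorem requires $n\gtrsim kr+k^2$. On symmetric inputs, our results show that the term $kr$ is unavoidable, and that $k^2$ can be lowered to $k^{3/2}r^{1/2}$ but no further. The hard input law depends on the teacher, and its patches are uncorrelated but not independent.

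### 4.2 A Matching Algorithm

The even part of the network can act as noise of variance $k$ when we regress $y$ on $X$. Algorithm 1 repeatedly fits this part, subtracts it and regresses again. Let $0<\nu\le\sqrt k$ and $\delta\in(0,1/2)$. For a batch size $n_0$ and a large constant $C_0$, set
$$T=\lceil\log_2(2\sqrt k/\nu)\rceil,\quad \ell=\log(n_0T/\delta),\quad \Psi_t=2^{1-t}\sqrt k\vee\nu,\quad \Lambda_t=C_0\sqrt\ell\,\Psi_t.$$

**Algorithm 1 (Clipped debiasing).** Start from $M^0=0$ and any unit vector $w^0$. For $t=0,\dots,T-1$, define
$$\mathrm{res}_{t,v}(X,y)=y-\xi\langle M^t,X\rangle-\sum_j v_j\sigma_e(\langle w^t,x_j\rangle)$$
and do the following.

1. On a fresh batch, solve the linear program $v^t\in\arg\min_{v\in\mathbb R^k}\max_i|\mathrm{res}_{t,v}(X_i,y_i)|$.
2. For $a=1,2$, take a fresh batch and clip its residuals $\mathrm{res}_{t,v^t}$ to $[-\Lambda_t,\Lambda_t]$. Regress them on $X$ by ordinary least squares to get $B_a$, and put $\hat M_a=M^t+B_a/\xi$.
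3. Let $w^{t+1}$ be the top right singular vector of $\hat M_1^\top\hat M_2$. Let $M^{t+1}$ be the best rank-one approximation of $\hat M_1$.

**Theorem 4.3.** Under Assumptions 3.1 and 3.2, there is a constant $C=C(\sigma,\tau)$ such that if $n_0\ge C\ell^2n^\star$, then with probability at least $1-\delta$,
$$\|M^t-M^*\|_F\le C\ell\sqrt{\frac{k+r}{n_0}}\,\big(2^{1-t}\sqrt k\vee\nu\big)\qquad\text{for }t=1,\dots,T.$$

**Remark 4.4.** The algorithm uses $3Tn_0$ examples. It reaches error $\varepsilon$ with $\tilde O(n^\star+\nu^2(k+r)\varepsilon^{-2})$ of them, from an arbitrary initialization.

### 4.3 Learning Without a Time Limit

**Theorem 4.5.** Suppose Assumptions 3.1 and 3.2 hold, and let $\ell'=\log(nk/\delta)$. Let $(\hat w,\hat v)$ minimize the empirical square loss over minimal $(nk)^{-1}$-nets of the two unit spheres. There is $C=C(\sigma,\tau)$ such that if $n\ge C(k+r)\ell'$, then with probability at least $1-\delta$,
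$$\|\hat v\hat w^\top-M^*\|_F\le C\nu\sqrt{(k+r)\ell'/n}+C\sqrt{\ell'}/n.$$

The condition on the odd part cannot be relaxed.

**Theorem 4.6.** Let $\sigma$ be continuous, with an odd part that is not linear. There are $\tau$ and $k_0$ such that, for every $r$ and every multiple $k$ of $k_0$, some law in $\mathcal P_\tau$ has the following property. With $v=\mathbf 1/\sqrt k$, the networks $f_{w,v}$ for all $r$ coordinate vectors $w$ are almost surely equal to the same constant. In particular, for any sample size, every unit estimator has $\mathbb E\langle\hat w,w^*\rangle^2\le1/r$ for one of these teachers.

Theorems 4.3, 4.5 and 4.6 are proved in Appendix B.

## 5 Proof of the Main Theory

We prove Theorem 4.1 in three steps:

1. We build an input law under which the network computes a bilinear function plus an encrypted random number of variance nearly $k$.
2. We generate noisy bilinear data that are consistent with a teacher encoding the unknown LWE secret.
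3. We encrypt the noise that this teacher requires, without knowing the secret.

The lemmas are proved in Appendix A.

Let $m$ be the LWE dimension and take $r=m^{C_*}$, for a large integer $C_*=C_*(\alpha,\epsilon_0)$. Asymptotics are as $m\to\infty$, and *negligible* means $O(e^{-cm})$. Set
$$\gamma=m,\quad R=m^2,\quad Q=9R,\quad J=12R^2,\quad \lambda=m^{-12},\quad \beta=d^{-5},\quad K=2\lfloor k/(32J)\rfloor,$$
$$\Delta=\frac{\lambda}{2\sqrt{JK}},\qquad A=\frac{\Delta K}{m^4},\qquad S^2=A^2+\nu^2,\qquad \varsigma=\frac{A\nu}{S\Delta}.$$
Then $K\asymp k/m^4$, $S^2\asymp A^2\asymp k/m^{40}$ and $m^{12}\le\varsigma\le A/\Delta$. Also $n\le2d^{3/2}$.

### 5.1 The Hard Input Law

For a unit vector $w$, let $\mathcal E_w(\phi)$ be the law of $a\sim\mathcal N(0,I_r)$ conditioned on $\gamma\langle a,w\rangle$ being within $\beta$ of $\mathbb Z+\phi$. A *ciphertext* of $b\in\{\pm1\}$ is a pair
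$$(a,a')\sim\mathcal E_w(1/Q)\otimes\mathcal E_w(b/4).$$
The next lemma shows that ReLU units without biases can decrypt it.

**Lemma 5.1.** One can compute $p_j,q_j=O(m^8)$, $j\le J$, in polynomial time, such that
$$F(t,t')=\sum_{j=1}^J\big(|p_jt+q_jt'|-|p_jt-q_jt'|\big)$$
equals $b$ whenever $b\in\{\pm1\}$, $t\in\mathbb Z+1/Q$, $t'\in\mathbb Z+b/4$ and $|t|,|t'|\le R$.

Fix $u\in\{\pm K^{-1/2}\}^K$ and a unit vector $w$. Divide the patches into $K$ *blocks*. Each block has four *groups*, each group has $J$ *cells*, and each cell has four patches. The teacher has filter $w^*=w$, and gives each cell of block $l$ the output weights
$$\frac{u_l}{4\sqrt J}(1,1,-1,-1).$$
Leftover patches have weight zero and are independent standard Gaussians. Thus $\|v^*\|_2=1$.

The input law $\mathcal H_{u,w}$ is defined as follows.

1. Draw $N\sim\mathcal D(0,A/\Delta)$ conditioned on $|N|\le K/2$. Draw $\zeta\in\{\pm1\}^K$ uniformly subject to $\sum_l\zeta_l=2N$.
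2. For each block $l$, draw a ciphertext $(a_l,a_l')$ of $b_l=\mathrm{sign}(u_l)\zeta_l$. Put $z_{lj}^\pm=\lambda\gamma(p_ja_l\pm q_ja_l')$. The matrix $\Sigma_j=\mathbb E z_{lj}^+z_{lj}^{+\top}$ does not depend on $l$.
3. Assign the four types below to the four groups by a uniformly random permutation, common to all blocks. Fill the $j$-th cell of each group according to its type, using a fresh Gaussian $g$ and fresh uniform signs $\eta,\eta'$.

| Type | Four patches | Law of $g$ | Output with weights $(1,1,-1,-1)$ |
|---|---|---|---|
| signal | $(g,g,-g,-g)$ | $\mathcal N(0,I)$ | $2\langle g,w\rangle$ |
| idle | $(g,g,g,g)$ | $\mathcal N(0,I)$ | $0$ |
| cipher | $(\eta z_{lj}^+,-\eta z_{lj}^+,\eta'z_{lj}^-,-\eta'z_{lj}^-)$ | not used | $\lvert\langle z_{lj}^+,w\rangle\rvert-\lvert\langle z_{lj}^-,w\rangle\rvert$ |
| padding | $(g,-g,\eta g,-\eta g)$ | $\mathcal N(0,2I-\Sigma_j)$ | $0$ |

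Let $G\in\mathbb R^{K\times r}$ have as its $l$-th row the sum of the signal vectors $g$ of block $l$, divided by $\sqrt J$. It is a standard Gaussian matrix independent of $N$. The network output is essentially $\frac12u^\top Gw+\Delta N$. The following lemma reverses the order of sampling, so that the label is drawn before $N$.

**Lemma 5.2.** For large $m$, the following hold uniformly in $(u,w)$.

(i) $\Sigma_j$ is negligibly close to $\lambda^2\gamma^2(p_j^2+q_j^2)I$, and $\mathcal H_{u,w}\in\mathcal P_3$.

(ii) The $n$ labelled examples are within TV $o(1)$ of $n$ independent repetitions of this procedure. Draw a standard Gaussian $G$, then $y\sim\mathcal N(\frac12u^\top Gw,S^2)$, then
$$N\sim\mathcal D(P,\varsigma),\qquad P=\frac{A^2}{S^2\Delta}\Big(y-\frac12u^\top Gw\Big),\tag{5.1}$$
and finally $X$ from its conditional law given $(G,N)$.

### 5.2 Planting the Secret

We call $n$ independent pairs $(G_i,y_i)$ as in Lemma 5.2(ii) the *bilinear model*. Below the threshold, one data set from this model is consistent with a family of teachers indexed by all possible secrets.

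**Lemma 5.3.** Suppose that
$$\text{(a) } n\le S^2r/m\qquad\text{or}\qquad\text{(b) } n\le S^2\big(\sqrt{Kr}\wedge S^2\big)/m^5.$$
There are a prior on $(u,w)$ and a polynomial-time sampler with the following properties. The sampler is not given $s$. It outputs $(G_i,y_i)_{i\le n}$ and maps $s\mapsto u_s$ and $s\mapsto w_s=h+Us$ on $\{\pm1\}^m$, with $\|w_s\|_2=1$, such that:

(i) Each coordinate of $\sqrt K u_s$ is a constant sign or is of the form $\pm s_i$. In case (a), all are constant.

(ii) The columns of $U$ are orthogonal. With probability $1-o(1)$, their squared norms lie in $[1/(2m),2/m]$ and $\|h\|_2=o(1)$.

(iii) Uniformly in $s$, the law of $(u_s,w_s,(G_i,y_i)_i)$ is within TV $o(1)$ of a draw from the prior followed by the bilinear model.

### 5.3 Encrypting the Noise

For the teacher $(u_s,w_s)$, the center $P$ in (5.1) is a quadratic polynomial in the unknown $s$. We encode it as a shuffled list of monomials, and then encrypt each monomial.

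**Lemma 5.4.** From the output of Lemma 5.3 one can compute, in polynomial time and without knowing $s$, signed monomials $b_{il}(s)=\pm\chi_{I_{il}}(s)$ for $i\le n$ and $l\le K$. For every $s$, their values have the conditional law of the bits $b_l$ in the $n$ repetitions of Lemma 5.2(ii) for $(u_s,w_s)$. This holds up to a TV error that is $o(1)$ on average over the sampler's output, uniformly in $s$.

**Lemma 5.5.** Suppose we have samples $(\theta,\mu)$, where $\theta$ is uniform on $(\mathbb R/\mathbb Z)^m$ and $\mu\equiv\langle\theta,s\rangle+e\pmod 1$ with $|e|\le\beta^2$. The error may depend on $\theta$. Given $h,U$ satisfying Lemma 5.3(ii) and an affine function $\phi(s)=\phi_0+\langle\phi_1,s\rangle$, one can sample from $\mathcal E_{w_s}(\phi(s))$ in polynomial time, up to TV $O(\beta)$.

**Proof of Theorem 4.1.** Suppose such a learner exists. For large $C_*$, Lemma 5.3(a) applies whenever $n\le(2kr)^{1-\epsilon_0}$. This covers $\alpha\le1$, and also the second assertion, because in case (a) we know $v^*$ and can give it to the learner. If $\alpha>1$, then $n\le(2k^{3/2}r^{1/2})^{1-\epsilon_0}$, and Lemma 5.3(b) applies.

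*Simulation.* Take an LWE instance from Assumption 3.3 with $(m+1)/m^C\le\beta^2$. Add a uniform vector in $[0,1)^m$ to $\theta$, and divide both parts of each sample by $q$. This gives the samples required by Lemma 5.5.

Run Lemmas 5.3 and 5.4. Since
$$\pm\frac{\chi_I(s)}4\equiv\pm\frac14+\sum_{i\in I}\frac{1-s_i}{4}\pmod 1,$$
Lemma 5.5 produces ciphertexts of all the bits $b_{il}(s)$. Their total TV error is $O(nK\beta)=o(1)$.

The remaining cells need no secret. Signal vectors are drawn from their Gaussian law given $G_i$. Padding cells use the approximation of $\Sigma_j$ in Lemma 5.2(i), at negligible cost.

Given the sampler's output, these steps approximate a fixed Markov kernel applied to $(u_s,w_s,(G_i,y_i)_i)$. By Lemmas 5.2(ii) and 5.3(iii), the teacher and examples are therefore jointly within TV $o(1)$ of a genuine instance, with a random teacher and input law $\mathcal H_{u,w}\in\mathcal P_3$. Hence the learner's output satisfies
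$$\mathbb E\langle\hat w,w_s\rangle^2\ge c_0-o(1)\qquad\text{uniformly in }s.$$

*Recovering the secret.* Put $\hat s=U^\top\hat w$, or $\hat s=0$ if a step failed. Then $\|\hat s\|_2^2\le2/m$. Since $\langle\hat s,s\rangle=\langle\hat w,w_s-h\rangle$ unless a step failed, $\mathbb E\langle\hat s,s\rangle^2\ge c_0/2$.

Before each run, apply a uniformly random signed permutation to the vectors $\theta\in\mathbb Z_q^m$, and undo it on $\hat s$. The numbers $s_is_j\mathbb E[\hat s_i\hat s_j]$ for $i\ne j$ are then all equal. They are therefore at least $(c_0/2-2/m)/m^2$. By Hoeffding's inequality, averaging $m^5$ independent runs gives every product $s_1s_j$ with probability $1-o(1)$. Guessing $s_1$ finds $s$ with probability $1/2-o(1)$, which contradicts Assumption 3.3. ∎

## 6 Conclusions and Future Work

On symmetric isotropic sub-Gaussian inputs, a ReLU CNN can be recovered from $\tilde O(k+r)$ samples. Under LWE, efficient recovery takes $(kr+k^{3/2}r^{1/2})^{1\pm o(1)}$ samples. For sigmoid and tanh, recovery can be impossible at any sample size.

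Our lower bound uses the piecewise linearity of ReLU and output weights of both signs. It leaves open the efficient sample complexity for softplus, for average pooling, and for input laws known to the learner.

## Appendix A. Proofs of Lemmas in Section 5

By Poisson summation, for $\omega\ge\sqrt m/2$ and $j\in\{0,1,2\}$, uniformly in $\phi$,
$$\sum_{t\in\mathbb Z+\phi}(t/\omega)^j\varphi_\omega(t)=\int_{\mathbb R} t^j\varphi_1(t)\,dt+O(e^{-cm}).\tag{A.1}$$

### A.1 Proof of Lemma 5.1

Call the pairs $(t,t')$ in the statement *nodes*. Write $t=(1+Qa)/Q$ with $a\in\mathbb Z$, and $t'=o/4$ with $o$ odd and $|o|\le4R$.

If two nodes have the same ratio $t/t'$, then $(1+Qa)\tilde o=(1+Q\tilde a)o$. So $o\equiv\tilde o\pmod Q$. As $Q>8R$, we get $o=\tilde o$, and then $a=\tilde a$. Distinct nodes thus have distinct ratios, and these differ by at least $\omega:=4/(16QR^2)=1/(36R^3)$.

For a node $(t_0,t_0')$ with ratio $\rho$, define
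$$T_\rho(t,t')=\frac{|t-(\rho-\omega)t'|-2|t-\rho t'|+|t-(\rho+\omega)t'|}{2\omega|t_0'|}.$$
This equals 1 at that node and 0 at every other node. The map $t'\mapsto-t'$ permutes the nodes and flips $b$. So we may take
$$F(t,t')=\sum_\rho\big[T_\rho(t,t')-T_\rho(t,-t')\big],$$
summed over the $4R^2$ nodes with $b=1$. Each node contributes three terms of the required form, since a negative coefficient is absorbed by changing the sign of $q_j$. Finally, $|t_0'|\ge1/4$ and $|\rho|\le4R$ give $p_j,q_j=O(R^4)$. ∎

### A.2 Proof of Lemma 5.2

Let $a\sim\mathcal E_w(\phi)$. Its component orthogonal to $w$ is standard Gaussian and independent of $\langle a,w\rangle$. Integrate (A.1), with $\omega=\gamma$ and $\omega=\sqrt2\gamma$, over the phases within $\beta$ of $\phi$. This shows that the first two moments of $a$ are negligibly close to those of $\mathcal N(0,I)$, and that $\mathbb Ee^{\langle a,w\rangle^2/4}\le2$. Hence $a$ has bounded sub-Gaussian norm, and $|\gamma\langle a,w\rangle|\le R-1$ except with negligible probability. The claim about $\Sigma_j$ follows. In particular $\Sigma_j\preceq I$, so the padding cells are well defined.

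*Isotropy.* Each $b_l$ is a uniform sign, and $\mathcal E_w(-1/4)$ is the reflection of $\mathcal E_w(1/4)$. So $(a_l,a_l')$ and $(a_l,-a_l')$ have the same law, and $z_{lj}^-$ also has second moment $\Sigma_j$. Different cells are uncorrelated, because of their fresh Gaussians and signs.

Let $H_1,\dots,H_4$ be the orthogonal vectors $(1,1,-1,-1)$, $(1,1,1,1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$. Put $\Pi=(H_3H_3^\top+H_4H_4^\top)/2$. Averaged over its four possible types, a cell has second moment
$$\tfrac14\big[H_1H_1^\top\otimes I+H_2H_2^\top\otimes I+\Pi\otimes\Sigma_j+\Pi\otimes(2I-\Sigma_j)\big]=I.$$

*Symmetry and tails.* Condition on the type assignment, the bits and the padding signs. The cells other than the cipher cells are independent centered Gaussians with covariance at most $8I$. The cipher groups are symmetric, and are independent of these cells and of each other. By the triangle inequality, a unit linear functional of one cipher group has sub-Gaussian norm $O(\lambda\gamma m^8\sqrt J)=O(1/m)$. So $X$ is symmetric and satisfies the moment generating function bound with $\tau=3$. This proves (i).

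*Part (ii).* The table of cell outputs gives
$$f_{w^*,v^*}(X)=\frac12u^\top Gw+\frac{\lambda}{4\sqrt J}\sum_lu_lF\big(\gamma\langle a_l,w\rangle,\gamma\langle a_l',w\rangle\big).$$
The function $F$ is $O(Jm^8)$-Lipschitz, and $\frac{\lambda}{4\sqrt J}\sum_lu_lb_l=\Delta N$. By Lemma 5.1, the last term is within $\sqrt K\beta$ of $\Delta N$, except with negligible probability. Replacing the labels by $\frac12u^\top Gw+\Delta N+\epsilon$ thus costs $O(n\sqrt K\beta/\nu)=o(1)$ in TV. After this replacement, $X$ and $y$ are independent given $(G,N)$.

The truncation of $N$ has negligible effect, since $A/\Delta=K/m^4$. Without it, the joint density of $N$ and $t=\Delta N+\epsilon$ is proportional to
$$\varphi_{A/\Delta}(N)\,\varphi_\nu(t-\Delta N)\ \propto\ \varphi_S(t)\,\varphi_\varsigma\Big(N-\frac{A^2t}{S^2\Delta}\Big).$$
By (A.1), the last factor sums over $N\in\mathbb Z$ to $1+O(e^{-cm})$. So $t$ is negligibly close in law to $\mathcal N(0,S^2)$, and $N$ given $t$ follows (5.1). ∎

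### A.3 Proof of Lemma 5.3

**Case (a).** Under the prior, $u$ is uniform on $\{\pm K^{-1/2}\}^K$, and $w$ is independent and uniform on the sphere. Draw $(u,w)$ and the data from the bilinear model, and set $u_s=u$.

Let $Y$ be the $n\times r$ matrix with rows $u^\top G_i/2$. Let $o_1,\dots,o_r$ be an orthonormal eigenbasis of $Y^\top Y$, chosen as a function of $Y$, and put $\omega_j=|\langle w,o_j\rangle|$. Given $u$, the $G_i$ and the $\omega_j$, the signs of $\langle w,o_j\rangle$ are independent and uniform. The vectors $Yo_j$ are orthogonal, so $\|Yw\|_2$ does not depend on these signs. Given also $y=(y_i)_i$, the signs are therefore independent, with means
$$\pi_j=\tanh\big(\omega_j\langle y,Yo_j\rangle/S^2\big).$$

Resample them independently as follows. With probability $|\pi_j|$, call $j$ *fixed* and use $\mathrm{sign}(\pi_j)$. Otherwise use $\eta_js_{\iota(j)}$, with a uniform sign $\eta_j$ and a uniform index $\iota(j)\in\{1,\dots,m\}$. This defines $w_s=h+Us$, where $h$ collects the fixed coordinates and $U$ has orthogonal columns. For every $s$, the new signs are independent with means $\pi_j$. So (iii) holds with zero error.

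Let $\rho_j=\omega_j\|Yo_j\|_2/S$. Given $(Y,w)$, the argument of $\tanh$ is Gaussian with mean $\pm\rho_j^2$ and variance $\rho_j^2$. As $|\pi_j|\le1$, the conditional mean of $|\pi_j|$ is at most $2\rho_j$. The $\omega_j$ are independent of $Y$, so
$$\mathbb E\|h\|_2^2\le\frac2S\,\mathbb E\sum_j\omega_j^3\|Yo_j\|_2\le\frac{C}{Sr}\,\mathbb E\|Y\|_F\le\frac{C}{S}\sqrt{\frac nr}\le\frac C{\sqrt m}.$$
Conditionally on everything but $\iota$, each squared column norm of $U$ has mean $(1-\|h\|_2^2)/m$ and variance at most $\sum_j\omega_j^4/m$. Since $\mathbb E\sum_j\omega_j^4\le3/r$, Chebyshev's inequality and a union bound give (ii).

**Case (b).** Under the prior, $u$ and $w$ are independent and uniform on the normalized hypercubes. Draw independent uniform indices $\iota(l),\iota'(j)\in\{1,\dots,m\}$ and uniform signs $\eta_l,\eta_j'$. Set
$$(u_s)_l=\frac{\eta_ls_{\iota(l)}}{\sqrt K},\qquad (w_s)_j=\frac{\eta_j's_{\iota'(j)}}{\sqrt r},\qquad W_{lj}=\frac{m\,\eta_l\eta_j'}{\sqrt{Kr}}\,\mathbb 1\{\iota(l)=\iota'(j)\}.$$
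Draw standard Gaussian $G_i$ and $y_i\sim\mathcal N(\frac12\langle W,G_i\rangle,S^2)$. Property (i) is immediate. Property (ii) holds with $h=0$ by binomial concentration.

Fix $s$. The pair $(u_s,w_s)$ follows the prior and is independent of $(\iota,\iota')$. Condition on it. The matrix $D=W-u_sw_s^\top$ has entries
$$D_{lj}=(u_s)_l(w_s)_j\big(m\mathbb 1\{\iota(l)=\iota'(j)\}-1\big),$$
so $\|D\|_F\le m$. Let $\tilde D$ be a conditionally independent copy, with indices $\tilde\iota,\tilde\iota'$, and put $\kappa=1/(4S^2)$. The $\chi^2$-divergence of the simulated data from the bilinear model satisfies
$$1+\chi^2=\mathbb E_{D,\tilde D}\Big(\mathbb E_Ge^{\kappa\langle D,G\rangle\langle\tilde D,G\rangle}\Big)^n.$$
The inner expectation equals
$$\Big[(1-\kappa\langle D,\tilde D\rangle)^2-\kappa^2\|D\|_F^2\|\tilde D\|_F^2\Big]^{-1/2}\le\exp\big(\kappa\langle D,\tilde D\rangle+C\kappa^2m^4\big),$$
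where we used $\kappa m^2\to0$. By (b), $n\kappa^2m^4\le1/m$.

It remains to bound $\mathbb Ee^{n\kappa\langle D,\tilde D\rangle}$. Write $\langle D,\tilde D\rangle=K^{-1}\sum_l\Phi(\iota(l),\tilde\iota(l))$, where
$$\Phi(a,b)=\frac1r\sum_j\big(m\mathbb 1\{a=\iota'(j)\}-1\big)\big(m\mathbb 1\{b=\tilde\iota'(j)\}-1\big).$$
The function $\Phi$ has mean zero over uniform $(a,b)$. Each of its $m^2$ values is an average of $r$ independent centered variables bounded by $m^2$, so it is sub-Gaussian with variance proxy $m^4/r$. Applying Hoeffding's lemma first to $(\iota,\tilde\iota)$ gives
$$\mathbb Ee^{n\kappa\langle D,\tilde D\rangle}\le\mathbb E\max_{a,b}e^{n^2\kappa^2\Phi(a,b)^2/(2K)}\le1+m^2\Big[\Big(1-\frac{n^2\kappa^2m^4}{Kr}\Big)^{-1/2}-1\Big].$$
By (b), this is $1+O(m^{-4})$. Hence $\chi^2=O(1/m)$, which proves (iii). ∎

### A.4 Proof of Lemma 5.4

For example $i$, expand the center in (5.1) as
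$$P_i(s)=\sum_{|I|\le2}P_{iI}\,\chi_I(s).$$
There are $L\le m^2$ terms, and their coefficients are known. Draw $N_{iI}\sim\mathcal D(P_{iI},\varsigma/\sqrt L)$ independently, and let $N_i(s)=\sum_IN_{iI}\chi_I(s)$.

Suppose $\omega_1,\omega_2\ge\sqrt m$. Completing the square and applying (A.1) shows that the convolution of $\mathcal D(P,\omega_1)$ and $\mathcal D(P',\omega_2)$ is negligibly close to $\mathcal D(P+P',\sqrt{\omega_1^2+\omega_2^2})$. By induction, for every $s$, the law of $N_i(s)$ is negligibly close to $\mathcal D(P_i(s),\varsigma)$.

Form a list containing $2|N_{iI}|$ copies of $\mathrm{sign}(N_{iI})\chi_I$ for each $I$. Abort if it is longer than $K$. Otherwise extend it to length $K$ with equally many constants $+1$ and $-1$, and shuffle it uniformly. Evaluated at $s$, the list is a uniform sign vector with sum $2N_i(s)$. Multiplying its $l$-th entry by $\sqrt K(u_s)_l$ gives the required signed monomials.

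It remains to bound the probability of aborting. By Lemma 5.3(iii), for every $s$, with probability $1-o(1)$ all residuals $y_i-\frac12u_s^\top G_iw_s$ are at most $mS$ in magnitude. On that event, $\max_i|P_i(s)|\le mA/\Delta$.

A polynomial $P$ of degree at most two in uniform signs satisfies $\mathbb EP^4\le81(\mathbb EP^2)^2$ (Bonami's lemma; O'Donnell, 2014). By the Paley–Zygmund inequality, $|P(s)|$ is at least half the Euclidean norm of its coefficients for at least a $1/144$ fraction of all $s$. The sampler does not depend on $s$. Averaging over $s$ therefore shows that, with probability $1-o(1)$, every $P_i$ has coefficient norm at most $2mA/\Delta$.

Also $|N_{iI}-P_{iI}|\le m\varsigma/\sqrt L$ for all $i,I$, except with negligible probability. Thus
$$\sum_I|N_{iI}|\le\sqrt L\,(2mA/\Delta+m\varsigma)\le3m^2A/\Delta=3K/m^2\le K/2,$$
and no list is too long. ∎

### A.5 Proof of Lemma 5.5

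Take a sample $(\theta,\mu)$. Draw $a\sim\mathcal N(0,I_r)$ conditioned on
$$\gamma U^\top a\equiv\theta+\phi_1\pmod{\mathbb Z^m}.$$
The columns of $U$ are orthogonal, so this takes $m$ one-dimensional discrete Gaussian draws and a Gaussian draw on the orthogonal complement. Accept $a$ if $\gamma\langle a,h\rangle+\mu-\phi_0$ is within $\beta$ of an integer. Otherwise repeat, at most $\lceil m/\beta\rceil$ times.

For an unconditioned Gaussian $a$, the coordinates of $\gamma U^\top a$ are independent with standard deviations at least $\sqrt{m/2}$. By (A.1), their residues modulo one are negligibly close to uniform. Since $\theta+\phi_1$ is uniform, the proposal is negligibly close in law to $\mathcal N(0,I_r)$.

As $s$ has integer entries, the tested quantity is congruent to $\gamma\langle a,w_s\rangle-\phi(s)+e$. By (A.1), the event defining $\mathcal E_{w_s}(\phi(s))$ has probability $(2+o(1))\beta$. It differs from the acceptance event with probability $O(\beta^2)$. The two conditional laws are thus within TV $O(\beta)$. The probability that all trials fail is negligible. ∎

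## Appendix B. Proofs of the Remaining Results in Section 4

In B.1 and B.2, constants depend only on $\sigma$ and $\tau$. We use standard sub-Gaussian tail, net and covariance bounds (Vershynin, 2018).

### B.1 Proof of Theorem 4.3

Let $e_t=\min_\pm\|w^t\pm w^*\|_2$ and $\bar e_t=\|M^t-M^*\|_F$. For a constant $C_1$ chosen below, put
$$\varkappa=k^{-1/2}\vee C_1\ell\sqrt{(k+r)/n_0}.$$
The condition on $n_0$ gives $\varkappa\le1$. We prove by induction that
$$\sqrt k\,e_t\le\Psi_t,\qquad \bar e_t\le\varkappa\Psi_t.\tag{B.1}$$
This holds for $t=0$. Fix $t$, assume (B.1), and condition on all earlier batches. The events below hold together with probability at least $1-\delta/T$.

*The linear program.* The function $\sigma_e$ is even and 1-Lipschitz, and $\|v^*\|_1\le\sqrt k$. So $\mathrm{res}_{t,v^*}$ has sub-Gaussian norm at most $C(\bar e_t+\sqrt ke_t+\nu)\le C\Psi_t$. For large $C_0$, the optimal value of the program is therefore at most $\Lambda_t/3$.

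The sets $\{|\mathrm{res}_{t,v}|>\Lambda_t/3\}$ are unions of two halfspaces in $k+1$ fixed features, so they have VC dimension $O(k)$. For a class of VC dimension $V$, with probability $1-\delta'$, every set that misses $n_0$ independent points has mass $O((V\log n_0+\log(1/\delta'))/n_0)$ (Blumer et al., 1989). Hence the set for $v^t$ has mass at most $Ck\ell/n_0$. By the Chernoff bound, it contains at most $Ck\ell$ points of each of the next two batches.

*The regression.* By symmetry, write the inputs of batch $a$ as $X_i=\eta_iX_i'$, with independent uniform signs $\eta_i$. The residual is $\rho_i+\eta_io_i$, where $o_i=\xi\langle M^*-M^t,X_i'\rangle$ and $\rho_i$ does not depend on $\eta_i$. We have $\max_i|o_i|\le C\sqrt\ell\,\bar e_t\le\Lambda_t/3$.

Write the clipped residual as $\bar\rho_i+\eta_i\bar o_i$, with $\bar\rho_i$ and $\bar o_i$ not depending on $\eta_i$. Then $|\bar\rho_i|\le\Lambda_t$. Since clipping is monotone and 1-Lipschitz, $|\bar o_i-o_i|\le|o_i|$. If $\bar o_i\ne o_i$, then $|\rho_i|>2\Lambda_t/3$, so the residual exceeds $\Lambda_t/3$ in magnitude for either sign. This happens for at most $Ck\ell$ indices.

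Identify matrices with vectors in $\mathbb R^d$. The Gram matrix $\Gamma=\sum_iX_i'X_i'^\top$ satisfies $\Gamma\succeq n_0I/2$. We have $\hat M_a=M^*+D_a+E_a$, where
$$D_a=\xi^{-1}\Gamma^{-1}\sum_i(\bar o_i-o_i)X_i',\qquad E_a=\xi^{-1}\Gamma^{-1}\sum_i\eta_i\bar\rho_iX_i'.$$
The preceding bounds give
$$\|D_a\|_F\le C\ell\sqrt{k/n_0}\;\bar e_t.\tag{B.2}$$

Now condition on everything except the signs $\eta_i$. The $D_a$ are fixed, and $E_1,E_2$ are independent. Each $\langle B,E_a\rangle$ is a Rademacher sum of variance at most $\omega^2\|B\|_F^2$, where $\omega=C\Psi_t\sqrt{\ell/n_0}$. For any fixed $k\times p$ matrix $Y$, a net argument gives
$$\|Y^\top E_a\|_2\le C\omega\|Y\|_2\sqrt{(p+r)\ell}.\tag{B.3}$$

*The update of $M$.* Using (B.2) and (B.3) with $Y=I_k$,
$$\bar e_{t+1}\le2\sqrt2\,\|\hat M_1-M^*\|_2\le C\ell\sqrt{(k+r)/n_0}\;\Psi_t.\tag{B.4}$$
The constant here does not depend on $C_1$. Since $\Psi_t\le2\Psi_{t+1}$, choosing $C_1$ large gives the second half of (B.1) at time $t+1$.

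*The update of $w$.* Let $\eta_0>0$ be a small constant. Recall that $n^\star\ge k\sqrt{r(k+r)}$ and $\Psi_t\le2\sqrt k$. If the constant in the condition on $n_0$ is large enough, then (B.1) and (B.2) give
$$\sqrt k\,\|D_a\|_F\le C\Psi_t\Big(\ell\sqrt{\frac k{n_0}}\vee\frac{C_1\ell^2k\sqrt{k+r}}{n_0}\Big)\le\eta_0\Psi_t.$$
In particular $\|D_a\|_F\le1$. Likewise,
$$\sqrt k\,\omega\sqrt{r\ell}\le C\ell\Psi_t\sqrt{\frac{kr}{n_0}}\le\eta_0\Psi_t,\qquad \sqrt k\,\omega^2\ell\sqrt{r(k+r)}\le\frac{C\ell^2n^\star}{n_0}\Psi_t\le\eta_0\Psi_t.$$

Expand $\hat M_1^\top\hat M_2$, and note that $M^{*\top}M^*=w^*w^{*\top}$. Apply (B.3) to $E_2$ with $Y=M^*+D_1$ and with $Y=E_1$, and to $E_1$ with $Y=M^*+D_2$. Wedin's perturbation bound then gives
$$e_{t+1}\le C\|\hat M_1^\top\hat M_2-w^*w^{*\top}\|_2\le C\Big(\max_a\|D_a\|_F+\omega\sqrt{r\ell}+\omega^2\ell\sqrt{r(k+r)}\Big)\le\frac{3C\eta_0\Psi_t}{\sqrt k}.$$
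For small $\eta_0$, this is at most $\Psi_{t+1}/\sqrt k$. The induction is complete, and (B.4) is the claimed bound. ∎

### B.2 Proof of Theorem 4.5

For a net point $(w,v)$, let $g=f_{w,v}-f_{w^*,v^*}$ and $B=vw^\top-M^*$. Then
$$g(X)-g(-X)=2\xi\langle B,X\rangle.$$
By the Paley–Zygmund inequality and symmetry, $|g(X)|\ge\xi\|B\|_F/2$ with probability at least $c$.

The net has $e^{O((k+r)\ell')}$ points. Write $\|\cdot\|_n$ for the empirical $L^2$ norm. By Chernoff and Gaussian tail bounds, with probability at least $1-\delta/2$ every net point satisfies
$$\|g\|_n\ge c\|B\|_F,\qquad \Big|\frac1n\sum_i\epsilon_ig(X_i)\Big|\le\Lambda\|g\|_n,\qquad\text{where }\Lambda=C\nu\sqrt{(k+r)\ell'/n}.$$

For the net point nearest the teacher, the difference $g^\circ(X)$ has sub-Gaussian norm $O(1/n)$. So $\|g^\circ\|_n\le C\sqrt{\ell'}/n$ with probability at least $1-\delta/2$. The minimizer satisfies
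$$\|\hat g\|_n^2\le\|g^\circ\|_n^2+2\Lambda(\|\hat g\|_n+\|g^\circ\|_n).$$
Hence $\|\hat g\|_n\le\|g^\circ\|_n+2\Lambda$, and the theorem follows. ∎

### B.3 Proof of Theorem 4.6

Let $\sigma_o$ be the odd part of $\sigma$. We first show that some vector $a\in\mathbb R^p$, for some $p$, satisfies
$$\sum_j\sigma_o(a_j)=0,\qquad \sum_ja_j\ne0.$$
Suppose not. Since $\sigma_o$ is odd, the rule $\sum_j\sigma_o(a_j)\mapsto\sum_ja_j$ is then a well-defined additive map. Since $\sigma_o$ is continuous and not zero, the image of some bounded interval contains a neighborhood of 0. So the map is defined on all of $\mathbb R$ and is bounded near 0. It is therefore linear. This makes $\sigma_o$ linear, a contradiction.

For a large integer $q$, choose an integer $k_0$ with
$$2q\|a\|_2^2\vee(2qp+2)\le k_0\le\Big(2q\sum_ja_j\Big)^2.$$
Let $a^+\in\mathbb R^{k_0}$ consist of $2q$ copies of $a$, a pair $(b,-b)$ and zeros, with $b$ chosen so that $\|a^+\|_2^2=k_0$. Obtain $a^-$ by negating $q$ of the copies.

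Select $a^+$ with probability $k_0/(2q\sum_ja_j)^2$, and $a^-$ otherwise. Permute its coordinates uniformly and multiply by a uniform sign, and call the result $t$. This vector is symmetric and exchangeable, with $\|t\|_2^2=k_0$ and $\mathbb E(\sum_jt_j)^2=k_0$. It is therefore isotropic. Moreover, $\sum_j\sigma_o(t_j)=0$, and the even part of $\sigma$ has the same sum for every outcome. So $\sum_j\sigma(t_j)$ is constant.

Fill each column of $X$ with $k/k_0$ copies of $t$, all independent. By Hoeffding's lemma, this law lies in $\mathcal P_\tau$ with $\tau=\sqrt{k_0}$. Every coordinate filter gives the same constant output, so the $r$ teachers generate identically distributed data. The last assertion follows from $\sum_j\hat w_j^2=1$. ∎
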